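# The Value of a Vote in a Marketing Survey: Sharp Margins and Close Votes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kleinberg, Papadimitriou and Raghavan proposed compensating the participants in a marketing survey by the Shapley value. They showed that if the winning alternative leads by a constant fraction of all votes, then its supporters receive $1-o(1)$ each and the other consumers $o(1)$. We analyze their game with no assumption on the margin. Suppose that $k\ge2$ alternatives receive votes and the winner receives $m$. We determine, within an absolute constant factor, how far a majority consumer's payoff falls short of 1. This gives a necessary and sufficient condition for their conclusion, valid for all $k$. We then show that in every survey, however close, each consumer's payoff is within $O(\sqrt{(\log k)/m})$ of the probability that her alternative wins a certain noisy recount. The errors of all consumers add up to $O(\sqrt{m\log k})$. This bound on the total is attained when $\log k$ is at most a small constant times $m$.

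## 1 Introduction

A person who answers a survey gives up a piece of private information, and it is reasonable to ask what she should be paid for it. Kleinberg, Papadimitriou and Raghavan [5] made the question precise. In their model a vendor polls $n$ consumers about $k$ versions of a product and adopts the most popular one. If that version has $m$ supporters, a surplus of $2m$ is created, and the Shapley value divides it. Their main result [5, Proposition 2.2] assumes that $k$ is fixed or grows slowly, and that the winner leads by $\Omega(n)$ votes. The vendor then receives $m(1+o(1))$, each consumer in the majority receives $1-o(1)$, and every other consumer receives $o(1)$.

This leaves out the surveys that a vendor has most reason to conduct: those in which the leading versions are nearly tied, and those with so many versions that none attracts a constant fraction of the market. Two questions arise. How clear must a majority be in order to collect the consumers' whole share? And how is that share divided otherwise?

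The closest work we know of concerns glove markets, introduced by Shapley and Shubik [12], where a coalition is worth the minimum of two counts. Since $\max(a,b)=a+b-\min(a,b)$, such a market is equivalent to a survey with two alternatives and no vendor. Liggett, Lippman and Rumelt [7] used Brownian motion to find its limiting Shapley value, and showed that the limit depends on the imbalance divided by $\sqrt n$. The square-root scale for two types is thus due to them. Gaussian averages of prices appear earlier, in Hart's value for non-differentiable markets with a continuum of traders [4], and convergence of the value under replication remains an active subject [9]. These are limit theorems with a fixed number of goods or types.

The program of [5] has been extended to personal data in networks [3]. In data valuation, convergence rates for the Shapley value are now known for smooth utilities [8], but the maximum fails to be smooth precisely at a close vote. There are also exact algorithms for a different plurality game, in which a coalition is rewarded for electing a designated label [11].

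In this paper we answer the first question for every $k$, and the second whenever $\log k=o(m)$. For the first, we find the majority's shortfall in every survey, up to an absolute constant factor. When $\log k=o(m)$, the conclusion of [5] holds if and only if the lead over the $j$th rival is much larger than $\sqrt{m\log(j+1)}$, uniformly in $j$. With a linear margin and any number of alternatives the shortfall is $O(1/n^2)$, and all minority consumers *together* receive $O(1/n)$.

For the second, we show that the Shapley value behaves like a recount. Add independent Gaussian errors, with a common random scale, to the $k$ vote totals. Each consumer is paid approximately the probability that her alternative comes out on top. The total error is $O(\sqrt{m\log k})$, a vanishing fraction of the surplus as long as $\log k=o(m)$, and neither this bound nor this range can be improved. The main step is a convex-hull argument, which shows that the non-Gaussian part of the fluctuations amounts to a small change of the time variable over which the Shapley value averages.

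## 2 Two Kinds of Vote

### The Survey Game

The players are a vendor and $n$ consumers. The consumers fall into *categories* $C_0,\dots,C_{k-1}$ according to the alternative they prefer. We discard empty categories, assume that $k\ge2$, and write the sizes as
$$m=r_0\ge r_1\ge\dots\ge r_{k-1}\ge1,\qquad \Delta_j=m-r_j .$$
A coalition $S$ is worth $2\max_j|S\cap C_j|$ if it includes the vendor, and 0 otherwise. A player's Shapley value is her expected marginal contribution when the players arrive in uniformly random order. We write $V$ for the value of the vendor and $x_j$ for the value of one consumer in $C_j$. Thus
$$V+\sum_j r_jx_j=2m. \tag{1}$$
A category is *large* if $r_j\ge m/2$, and *small* otherwise. The letters $c,c',C$ denote positive absolute constants that may change from line to line. Constants implicit in $O,\Omega,\Theta$ are also absolute from here on.

We need some facts about the binomial distribution. For $y\ge r>0$ put
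$$D(y,r)=y\ln\frac yr-y+r=(y-r)^2\int_0^1\frac{1-\xi}{r+\xi(y-r)}\,d\xi,\qquad D_j=D(m,r_j).$$
These two expressions give
$$\frac{\Delta_j^2}{2m}\le D_j\le\frac{\Delta_j^2}{2r_j},\qquad D\Big(\frac{m+r_j}2,r_j\Big)\ge\frac{D_j}4,\qquad D_j\ge\frac m4\ln\frac m{r_j}\ \text{ if } r_j\le\frac m2. \tag{2}$$
Let $X\sim\mathrm{Bin}(r,t)$ and $X^*\sim\mathrm{Bin}(r^*,t)$ be independent, with $r^*\ge r$. The standard Chernoff bounds obtained from $\mathbf Ee^{\theta X}\le\exp(rt(e^\theta-1))$ are, for $y\ge r$ and $d\ge0$,
$$\Pr[X\ge ty]\le e^{-tD(y,r)},\quad \Pr[X\le rt-d]\le e^{-d^2/(2rt)},\quad \Pr[X\ge X^*]\le e^{-t(\sqrt{r^*}-\sqrt r)^2}. \tag{3}$$

We also use an inequality of Alfers and Dinges [1], in the form proved by Zubkov and Serov [14]. Let $\Phi$ be the standard normal distribution function, and let $H(q,t)=q\ln\frac qt+(1-q)\ln\frac{1-q}{1-t}$. For $0<t<1$ and every integer $1\le y\le r-1$,
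$$\Pr[X<y]\ \le\ \Phi\Big(\operatorname{sgn}(y-rt)\sqrt{2rH(y/r,t)}\Big)\ \le\ \Pr[X\le y]. \tag{4}$$

As in Owen's integral formula [10], we generate the random order by giving the players independent uniform arrival times in $[0,1]$. At time $t$ the numbers of consumers present in the categories are independent variables $N_j\sim\mathrm{Bin}(r_j,t)$. Let $N_j'\sim\mathrm{Bin}(r_j-1,t)$ be the count of $C_j$ with one designated member ignored. Let $M=\max_jN_j$, and let $G$ be the difference between the two largest counts. We say that $C_j$ *leads* if $N_j=M$ and $G\ge1$. Finally, let $R$ be the number of absent consumers who belong to categories with count $M-1$.

**Lemma 2.1** *In every survey the following hold.*

*(a) The Shapley value is given by*
$$V=2\int_0^1\mathbf EM\,dt,\qquad x_j=2\int_0^1t\Pr\Big[N_j'\ge\max_{l\ne j}N_l\Big]dt=\frac2{r_j}\int_0^1\mathbf E[M;\,C_j\text{ leads}]\,dt .$$

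*(b) For all $t$ we have $\mathbf E(M-mt)^+\le\sqrt{m\ln k}$. Also $m\le V\le m+2\sqrt{m\ln k}$.*

*(c) If $C_j$ is small, then $x_j=O(1/m^2)$.*

*(d) $\displaystyle\int_0^1\frac t{1-t}\,\mathbf E[R;\,G=1]\,dt\le2(V-m)$.*

*Proof.* A vendor arriving at time $t$ contributes $2M$. A consumer in $C_j$ contributes 2 if the vendor is present and $N_j'\ge\max_{l\ne j}N_l$, and otherwise contributes 0. The last expression in (a) follows from the identity $r_jt\Pr[N_j'=y-1]=y\Pr[N_j=y]$.

Each $N_j-r_jt$ is sub-Gaussian with variance factor $m/4$. The expected maximum of these variables and 0 is therefore at most $\sqrt{(m/2)\ln(k+1)}\le\sqrt{m\ln k}$; see [2, Section 2.5]. Together with $M\ge N_0$, this gives (b). Part (c) follows from $x_j\le2\int_0^1t\Pr[N_j\ge N_0]\,dt$ and the third bound in (3).

For (d), sum (a) over all consumers to get $\sum_jr_jx_j=V-2\int_0^1\mathbf E[M;G=0]\,dt$. By (1), then,
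$$\int_0^1\mathbf E[M;\,G=0]\,dt=V-m .$$
Take a set of consumers with $G=1$, and add one of the $R$ consumers counted above. This multiplies the probability of the set by $t/(1-t)$ and produces a two-way tie for first place. Each such tie arises in at most $2M$ ways. Hence $\frac t{1-t}\mathbf E[R;G=1]\le2\,\mathbf E[M;G=0]$, and (d) follows. ∎

### Clear Majorities

Let $\delta=1-x_0$ be the *shortfall* of a majority consumer. By (1),
$$m\delta=(V-m)+\sum_{j\ge1}r_jx_j, \tag{5}$$
and all terms on the right are non-negative. So $2m\delta$ is exactly the $\ell_1$ distance from the Shapley value to the limiting allocation of [5]. It is governed by the quantity
$$\tau=\max_{1\le j<k}\ \min\Big\{\frac{r_j}m,\ \frac{\ln(j+1)}{D_j}\Big\},$$
where division by zero gives $+\infty$.

**Proposition 2.2** *In every survey,*
$$\delta=\begin{cases}\Theta(\tau^2)&\text{if } n-m\ge m/2,\\[2pt] \Theta\big((n-m)/m^3\big)&\text{if } n-m<m/2.\end{cases}$$

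Informally, $\tau$ is the time at which the majority pulls ahead. A group of $j$ rivals of size $r_j$ drops out when the majority's count passes $r_j$, or when none of the $j$ is likely to be lucky enough to keep up. Weighting the $j$th competitor by $\ln(j+1)$ is familiar from the study of maxima of independent Gaussians (see, for instance, [13]).

*Proof.* Write $s=n-m$ and $F(t)=\Pr[N_0'<\max_{j\ge1}N_j]$, so that $\delta=2\int_0^1tF(t)\,dt$.

For $t\le1/(2m)$ we have $N_0'=0$ with probability at least $1/2$. Independently, some minority consumer is present with probability at least $1-e^{-st}\ge\min(s,m)\,t/2$. Therefore, in every survey,
$$\delta\ge\frac{\min(s,m)}{48m^3}. \tag{6}$$

Suppose that $s<m/2$, and let $X=\sum_{j\ge1}N_j\sim\mathrm{Bin}(s,t)$. By (3),
$$F(t)\le\mathbf E[X;\,X>N_0']=st\,\Pr[\mathrm{Bin}(s-1,t)\ge N_0']\le st\,e^{-cmt}.$$
Integrating gives $\delta=O(s/m^3)$, which settles the second case.

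Now suppose that $s\ge m/2$. Since $\sum_{j\ge1}(j+1)^{-3}<1/2$, some $j\ge1$ has $r_j\ge m/(j+1)^3$. For this $j$ we have $D_j\le3m\ln(j+1)$, and so
$$\tau\ge\frac1{3m}. \tag{7}$$

*The upper bound.* We may assume that $\tau\le1/200$, since $\delta\le1$. Fix $t\ge8\tau$. By (3) and (7),
$$\Pr[N_0'\le m\tau]\le e^{-mt/8}\le e^{-t/(24\tau)}.$$
Outside this event, $N_0'$ exceeds the count of every rival with $r_j\le m\tau$.

Every remaining rival has $D_j\ge\ln(j+1)/\tau$. For such a rival, (2) and (3) give
$$\Pr[N_j\ge t(m+r_j)/2]\le(j+1)^{-t/(4\tau)}.$$
These probabilities sum to $O(2^{-t/(4\tau)})$, because $t/(4\tau)\ge2$.

If any rival remains, then $C_1$ does, and we claim that $\Delta_1^2/m\ge1/(12\tau)$. If $C_1$ is large, this follows from $\Delta_1^2/m\ge D_1\ge(\ln 2)/\tau$. If it is small, it follows from $\Delta_1^2/m\ge m/4$ and (7). In particular $\Delta_1\ge4$, so $t(m+r_1)/2$ lies at least $t\Delta_1/4$ below $\mathbf EN_0'$. Thus
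$$\Pr[N_0'\le t(m+r_1)/2]\le e^{-t\Delta_1^2/(32m)}\le e^{-t/(384\tau)}.$$
If none of these events occurs, $N_0'$ exceeds every rival count. Hence $F(t)\le Ce^{-ct/\tau}$ for $t\ge8\tau$, and $\delta=O(\tau^2)$.

*The lower bound.* If $m\tau\le24$, then (6) suffices. Otherwise let $j$ attain the maximum defining $\tau$, put $r=r_j$, and fix $t\in[\tau/24,\tau/12]$. Then $mt\ge1$ and $12tD_j\le\ln(j+1)$. The integer $y=\lceil mt\rceil+1$ satisfies
$$rt<y\le mt+2\le3mt\le r/4 .$$
Since $\partial_q^2H(q,t)=1/(q(1-q))\le2/q$ for $q\le1/2$, we have $rH(y/r,t)\le2D(y,rt)$. Since $\ln(m/r)\le1+D_j/m\le1+tD_j$, we also have
$$D(y,rt)\le D(mt,rt)+2\ln\frac{3m}r\le3tD_j+5 .$$
Now (4), together with the bound $\Phi(-z)\ge ce^{-z^2}$ for $z\ge0$, gives
$$\Pr[\mathrm{Bin}(r,t)\ge y]\ge c\,e^{-12tD_j-20}\ge\frac{c'}{j+1}.$$
Each of $C_1,\dots,C_j$ has at least $r$ members, so one of their counts reaches $y$ with probability at least $1-e^{-c'/2}$. Independently, $N_0'\le N_0\le\lceil mt\rceil$ with probability at least $1/2$, again by (4). So $F(t)\ge c$ throughout $[\tau/24,\tau/12]$, and $\delta=\Omega(\tau^2)$. ∎

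We can now say exactly when the conclusion of [5] holds.

**Corollary 2.3** *For any sequence of surveys, the following are equivalent:*

*(i) $x_0\to1$, $\ \max_{j\ge1}x_j\to0$ and $V/m\to1$;*

*(ii) $x_0\to1$;*

*(iii) $\tau\to0$.*

*If $\ln k=o(m)$, they are also equivalent to*

*(iv) $\min_{j\ge1}\Delta_j/\sqrt{m\ln(j+1)}\to\infty$.*

*Moreover, if $\Delta_1\ge\gamma n$ with $\gamma>0$, then for every $k$ we have $\delta=O(\gamma^{-4}n^{-2})$. In that case $V-m$ and the total payoff of the minority are both $O(\gamma^{-4}n^{-1})$.*

*Proof.* Clearly (i) implies (ii). If (ii) holds, then $m\to\infty$ by (6). By (5), $V\le m(1+\delta)$ and every large rival has $x_j\le2\delta$. Lemma 2.1(c) covers the small rivals, and (i) follows.

Among surveys with $n-m\ge m/2$, Proposition 2.2 shows that (ii) and (iii) are equivalent. In the other surveys $r_j\le m/(2j)$ for $j\ge1$, so $\tau\le4/m$ by (2). Taking $j=1$ gives $\tau\ge c/(m\ln m)$, and Proposition 2.2 gives $c/m^3\le\delta\le C/m^2$. For these surveys, then, both (ii) and (iii) say that $m\to\infty$.

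By (2), $\tau\le\max_{j\ge1}2m\ln(j+1)/\Delta_j^2$, so (iv) implies (iii). Conversely, suppose that $\tau<1/2$. Then $\Delta_j^2/(m\ln(j+1))$ is at least $1/\tau$ for large rivals, by (2), and at least $m/(4\ln k)$ for small ones. So (iii) implies (iv) when $\ln k=o(m)$.

Finally, let $\Delta_1\ge\gamma n$. Note that $m\ge\gamma n$ and $j+1\le n/r_j$. A large rival has $\ln(j+1)\le2n/m$ and $D_j\ge\gamma^2n^2/(2m)$. A small rival has $\ln(j+1)\le n/m+\ln(m/r_j)$ and $D_j\ge(m/4)\ln(m/r_j)$. Either way $\ln(j+1)/D_j=O(1/(\gamma^2n))$. Both cases of Proposition 2.2 now give $\delta=O(\gamma^{-4}n^{-2})$, and (5) gives the rest. ∎

For fixed $k$, then, a margin much larger than $\sqrt n$ is necessary and sufficient. For growing $k$ the margin over the runner-up no longer decides the matter. A lead of $\sqrt m\,(\ln m)^{1/4}$ is enough against one rival, but the same lead over each of $m$ rivals is not.

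### Close Votes

Let $\mu$ be the distribution on $(0,1)$ with density $2t$. Draw $T$ from $\mu$ and, independently, draw independent standard normals $Z_0,\dots,Z_{k-1}$. The *recount* gives alternative $j$ the total
$$Y_j=r_j+\sqrt{\frac{m(1-T)}T}\;Z_j .$$
Let $p_j$ be the probability that $Y_j$ is the largest.

**Proposition 2.4** *In every survey,*
$$\sum_jr_j\,|x_j-p_j|=O\big(\sqrt{m\ln k}\big),\qquad \max_j|x_j-p_j|=O\Big(\sqrt{\frac{\ln k}m}\Big),\qquad V=\mathbf E\max_jY_j+O(\ln k).$$
*There is an absolute constant $c>0$ such that, if all categories are tied and $\ln k\le cm$, the first sum is $\Omega(\sqrt{m\ln k})$.*

In other words, when $\ln k=o(m)$ the consumers' payoffs depend, up to $o(1)$, only on the normalized gaps $\Delta_j/\sqrt m$. For example, let $k=2$ and $\theta=\Delta_1/\sqrt{2m}$. Since $\Pr[(1-T)/T>w]=(1+w)^{-2}$, a consumer on the losing side receives
$$x_1=\frac1{\sqrt{2\pi}}\int_0^\infty\Big(\frac{z^2}{z^2+\theta^2}\Big)^2e^{-z^2/2}\,dz+O(m^{-1/2}).$$
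This special case is the counterpart for surveys of the glove-market limit in [7].

The difficulty for large $k$ is that the leader may be $\sqrt{2\ln k}$ standard deviations above its mean. The normal approximation to a binomial tail has small relative error, in general, only up to $o(m^{1/6})$ standard deviations. We therefore do not compare the two models at a fixed time. We couple them, and show that the leader at time $t$ usually wins the recount at a nearby value of $T$.

We use the quantile coupling familiar from strong approximation [6]. Let
$$Q_t(r,z)=\min\{y:\Pr[\mathrm{Bin}(r,t)\le y]\ge\Phi(z)\},$$
which is non-decreasing in $r$, and set $N_j=Q_t(r_j,Z_j)$. For each $t$ these counts have the correct joint distribution. This is all that the formulas of Lemma 2.1 require.

Fix $Z=(Z_0,\dots,Z_{k-1})$ for the moment, and define
$$\epsilon=\frac{1+\max_j|Z_j|}{\sqrt m},\qquad\sigma=\sqrt{t(1-t)},\qquad\eta=\frac\epsilon\sigma,\qquad\lambda=\ln\frac t{1-t}.$$
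Call $t$ *regular* if $\eta\le\eta_0$, where $\eta_0\le1/10$ is a sufficiently small absolute constant. The regular times form an interval, possibly empty. The irregular times have measure $O(\min(1,\epsilon^2))=O(\epsilon)$, under both $\mu$ and Lebesgue measure. Also
$$\int\eta\,d\mu=\pi\epsilon. \tag{8}$$

Represent $C_j$ by the point $P_j=(a_j,u_j)=(r_j/m,\ Z_j/\sqrt m)$. These points are almost surely distinct, and those of the large categories lie in the box $B=[\frac12,1]\times[-\epsilon,\epsilon]$. When $T=t$ we have $tY_j=m\,\ell_t(P_j)$, where
$$\ell_t(a,u)=ta+\sigma u=\sigma\,(e^{\lambda/2}a+u).$$
So the recount ranks the points by a linear function. The true counts rank them, up to rounding, by a slightly curved one:
$$f_t(a,u)=aq,\quad\text{where } q\in(0,1)\text{ solves }\ \operatorname{sgn}(q-t)\sqrt{2aH(q,t)}=u .$$

**Lemma 2.5** *For regular $t$, the function $f_t$ is defined and smooth near $B$, and both of its partial derivatives are positive. On $B$ the following hold, with constants that do not depend on $\eta_0$.*

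*(a) If $ma$ is an integer, then $Q_t(ma,\sqrt m\,u)$ equals $\lceil mf_t(a,u)\rceil$ or $\lceil mf_t(a,u)\rceil-1$.*

*(b) $f_t(a,u)=ta+\sigma\sqrt a\,u+O(\epsilon^2)$.*

*(c) The function $\Lambda(\lambda;a,u)=2\ln(\partial_af_t/\partial_uf_t)$ satisfies*
$$\Lambda=\lambda-\ln a+O(\eta),\qquad\partial_\lambda\Lambda=1+O(\eta),\qquad\partial_a\Lambda=O(1),\qquad\partial_u\Lambda=O(1/\sigma).$$

*Proof.* The left side of the equation for $q$ is strictly increasing in $q$, so there is at most one solution. Substitute $q=t+\sigma^2w$. Taylor's formula gives $2H(q,t)=\sigma^2w^2g(t,w)^2$, where
$$g(t,w)=\Big(2\int_0^1\frac{(1-\xi)\,d\xi}{(1+(1-t)w\xi)(1-tw\xi)}\Big)^{1/2}.$$
This function is smooth and positive near the compact set $[0,1]\times[-\frac12,\frac12]$, and $g(t,0)=1$. The equation becomes
$$w\,g(t,w)=\nu,\qquad\text{where }\ \nu=\frac u{\sigma\sqrt a}\ \text{ and }\ |\nu|\le\sqrt2\,\eta .$$
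By the implicit function theorem and compactness, there is an absolute $\nu_0>0$ for which this equation has a smooth solution $w(t,\nu)$ on $[0,1]\times[-\nu_0,\nu_0]$. We may arrange that $|w|\le\frac12$ and $\partial_\nu w>0$ there, and we have $w=\nu+O(\nu^2)$. Take $\eta_0\le\nu_0/2$. Then $f_t=ta+a\sigma^2w$ is smooth near $B$, has $\partial_uf_t>0$, and satisfies (b).

Differentiating $u^2/2=aH(f_t/a,t)$ along a level curve of $f_t$ gives
$$u\,\frac{du}{da}=\ln\frac{1-q}{1-t}=\ln(1-tw).$$
It follows, for $u\ne0$ and then by continuity for $u=0$, that
$$\frac{\partial_af_t}{\partial_uf_t}=-\frac{du}{da}=\sqrt{\frac t{(1-t)a}}\cdot\frac{-\ln(1-tw)}{tw\,g(t,w)} .$$
The last factor extends to a smooth positive function on $[0,1]\times[-\nu_0,\nu_0]$ that equals 1 when $\nu=0$. Thus $\partial_af_t>0$, and
$$\Lambda=\lambda-\ln a+b(t,\nu),$$
where $b$ is smooth on that compact set and $b(t,0)=0$. Consequently $b$ and $\partial_tb$ are $O(|\nu|)$, and $\partial_\nu b=O(1)$. Part (c) now follows from the chain rule, since
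$$\frac{dt}{d\lambda}=\sigma^2,\qquad\partial_\lambda\nu=\big(t-\tfrac12\big)\nu,\qquad\partial_a\nu=-\frac\nu{2a},\qquad\partial_u\nu=\frac1{\sigma\sqrt a}.$$

For (a), put $r=ma$, $z=\sqrt m\,u$ and $y^*=mf_t(a,u)\in(0,r)$. The middle term of (4) is strictly increasing in the real variable $y$, and equals $\Phi(z)$ at $y^*$. The right inequality of (4) at $y=\lceil y^*\rceil$ gives $Q_t(r,z)\le\lceil y^*\rceil$. The left inequality at $y=\lceil y^*\rceil-1$ gives $Q_t(r,z)\ge\lceil y^*\rceil-1$. In the boundary cases $y=r$ and $y=0$ these conclusions are trivial. ∎

The next lemma is the heart of the argument. Its bound does not depend on the number of points, or on how close together they lie.

For a large category $C_j$, let $A_j$ be the set of regular $t$ at which $P_j$ is the unique maximizer of $f_t$ among the points of large categories. Let $I_j$ be the set of all $t\in(0,1)$ at which $P_j$ maximizes $\ell_t$ among the same points. For a small category, let both sets be empty.

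**Lemma 2.6** $\displaystyle\sum_j\big(\mu(A_j)-\mu(I_j)\big)^+=O(\epsilon)$.

*Proof.* We index time by $\lambda$, so that $\mu$ has density $\rho(\lambda)=2t^2(1-t)$. As functions of $\lambda$, both $\ln\rho$ and $\ln\sigma$ have derivative at most 2 in absolute value. Choose $\eta_0$ small enough that $\partial_\lambda\Lambda\ge\frac12$ at all regular times and all points of $B$.

Let $K\subseteq B$ be the convex hull of the points of the large categories. It is a polygon, possibly a segment or a single point. Suppose that $t$ is regular and that $P=(a,u)$ maximizes $f_t$ over all of $K$. By Lemma 2.5(b), $f_t=ta+O(\sigma\epsilon)$ on $B$. Comparing $P$ with $P_0$, whose first coordinate is 1, gives $1-a=O(\sigma\epsilon/t)$. Hence
$$1-a=O(\eta),\qquad\Lambda(\lambda;P)=\lambda+O(\eta). \tag{9}$$
Since $K$ is convex, $P$ also maximizes over $K$ the linear function with coefficient vector $\nabla f_t(P)$. By the definition of $\Lambda$, this says that
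$$P\ \text{ maximizes }\ell\text{ over }K\text{ at the time }\ \Lambda(\lambda;P). \tag{10}$$

Call a regular time *exceptional* if $f_t$ has a maximizer $P$ over $K$ that is not a vertex. The gradient does not vanish, so such a $P$ lies in the relative interior of an edge $e$. By (10), $\ell$ is constant on $e$ at the time $\Lambda(\lambda;P)$. There is at most one such time, so $\Lambda(\lambda;P)$ is determined by $e$.

To bound the measure of the exceptional times, divide the $\lambda$-axis into unit intervals. On each interval $U$, the functions $\rho,\sigma,\eta$ are within constant factors of their values $\rho_U,\sigma_U,\eta_U$ at the midpoint. Suppose that $\lambda,\lambda'\in U$ are exceptional, with maximizers $P=(a,u)$ and $P'=(a',u')$ inside the same edge $e$. Then $\Lambda(\lambda;P)=\Lambda(\lambda';P')$, and Lemma 2.5(c) gives
$$\tfrac12|\lambda-\lambda'|\le|\Lambda(\lambda;P)-\Lambda(\lambda';P)|=|\Lambda(\lambda';P')-\Lambda(\lambda';P)|\le C\Big(|a-a'|+\frac{|u-u'|}{\sigma_U}\Big).$$
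By (9), both points lie in the rectangle $B_U=[1-C\eta_U,1]\times[-\epsilon,\epsilon]$. Let $\alpha_e$ and $\beta_e$ be the horizontal and vertical extents of $e\cap B_U$. We have shown that the exceptional times in $U$ belonging to $e$ fit in a subinterval of length $O(\alpha_e+\beta_e/\sigma_U)$.

A vertical line meets the non-vertical edges of a convex polygon in at most two points, and likewise for horizontal lines. Therefore $\sum_e\alpha_e=O(\eta_U)$ and $\sum_e\beta_e\le4\epsilon$. So the exceptional times in $U$ are covered by subintervals of total length $O(\eta_U)$. Let $E$ be the union of these subintervals over all $U$. By (8),
$$\mu(E)\le C\sum_U\rho_U\eta_U=O\Big(\int\eta\,d\mu\Big)=O(\epsilon).$$

Now let $\lambda\in A_j\setminus E$. Every maximizer of $f_t$ over $K$ is a vertex, and hence is the point of a large category. It must therefore be $P_j$. By (10), the map $h_j(\lambda)=\Lambda(\lambda;P_j)$ sends $A_j\setminus E$ into $I_j$. This map is increasing on the interval of regular times, with derivative $1+O(\eta)$. By (9), it moves each point of $A_j\setminus E$ by $O(\eta)$. Changing variables,
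$$\mu(I_j)\ge\int_{A_j\setminus E}\rho(h_j(\lambda))\,h_j'(\lambda)\,d\lambda\ge\int_{A_j\setminus E}(1-C\eta)\,d\mu .$$
The sets $A_j$ are disjoint, so the sum in the lemma is at most $\mu(E)+C\int\eta\,d\mu=O(\epsilon)$. ∎

*Proof of Proposition 2.4.* We use the standard estimates for Gaussian maxima [2]:
$$\mathbf E\max_jZ_j=\Theta(\sqrt{\ln k}),\qquad\mathbf E\epsilon^2=O\Big(\frac{\ln k}m\Big).$$
In particular $m\,\mathbf E\epsilon=O(\sqrt{m\ln k})$.

*Regular times.* At a regular time we have $1/m\le\epsilon^2\le\sigma\epsilon\le\eta_0\sigma^2$ and $tm\ge\sigma^2m\ge\eta_0^{-2}\ge100$. By Lemma 2.5(a) and (b), for integers $r\in[m/2,m]$ and $|z|\le\epsilon\sqrt m$,
$$|Q_t(r,z)-tr|\le Cm\sigma\epsilon\le\sigma^2m/10, \tag{11}$$
provided that $\eta_0$ is small enough. Thus $N_0\ge0.9\,tm$, while a small category has $N_j\le Q_t(\lceil m/2\rceil,Z_j)\le0.7\,tm$. So every small category has count at most $M-2$. A small category cannot maximize $\ell_t$ either, because $t/2+\sigma\epsilon<t-\sigma\epsilon$.

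If $t$ is regular and $G=1$, then a category with count $M-1$ is large, and (11) gives $R\ge0.4(1-t)m$. By Lemma 2.1(d) and (b),
$$m\,\mathbf E\,\mu\{t:\ t\text{ regular},\ G=1\}\le5\int_0^1\frac t{1-t}\,\mathbf E[R;\,G=1]\,dt=O(\sqrt{m\ln k}). \tag{12}$$

*The consumers.* Let $L_j$ be the set of times at which $C_j$ leads. By Lemma 2.1(a),
$$r_jx_j\le m\,\mathbf E\mu(L_j)+2\int_0^1\mathbf E[(M-mt)^+;\,C_j\text{ leads}]\,dt .$$
The sets $L_j$ are disjoint, so by Lemma 2.1(b) the last terms sum to $O(\sqrt{m\ln k})$.

If $t\in L_j$ is regular and $G\ge2$, then $t\in A_j$ by Lemma 2.5(a). Hence, by (12) and the bound on irregular times,
$$m\sum_j\mathbf E\mu(L_j\setminus A_j)=O(\sqrt{m\ln k}).$$
Next, Lemma 2.6 gives
$$m\sum_j\mathbf E\big(\mu(A_j)-\mu(I_j)\big)^+=O(\sqrt{m\ln k}).$$
Finally, if $T$ is regular and lies in $I_j$, then $Y_j$ is the largest total. The sets $I_j$ overlap in only finitely many points, so
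$$m\sum_j\big(\mathbf E\mu(I_j)-p_j\big)^+\le m\,\mathbf E\,\mu\{t\text{ irregular}\}=O(\sqrt{m\ln k}).$$
Adding these four estimates, we obtain $\sum_j(r_jx_j-mp_j)^+=O(\sqrt{m\ln k})$. By (1), $\sum_j(r_jx_j-mp_j)=m-V$, which is at least $-2\sqrt{m\ln k}$. Therefore
$$\sum_j|r_jx_j-mp_j|=O(\sqrt{m\ln k}). \tag{13}$$

The winner $j$ of the recount satisfies $\Delta_j\le\sqrt{m(1-T)/T}\,(\max_lZ_l-Z_0)$. Since $\mathbf E\sqrt{(1-T)/T}=\pi/4$, taking expectations gives
$$\sum_jp_j\Delta_j=O(\sqrt{m\ln k}). \tag{14}$$
The first claim follows from (13) and (14). For a large category, the second claim follows on dividing by $r_j\ge m/2$. For a small category, $p_j=O(\sqrt{(\ln k)/m})$ by (14), and $x_j=O(1/m^2)$ by Lemma 2.1(c).

*The vendor.* By Lemma 2.1(a),
$$V-\mathbf E\max_jY_j=2\,\mathbf E\int_0^1\Big(M-m\max_j\ell_t(P_j)\Big)dt .$$
The irregular times contribute $O(m(1+\epsilon)\min(1,\epsilon^2))=O(m\epsilon^2)$ to the integral. At a regular time both maxima are attained by large categories. For these, $N_j/m$ and $\ell_t(P_j)$ both equal $ta_j+O(\sigma\epsilon)$. Comparison with $C_0$ shows that a maximizer of either quantity has $1-a_j=O(\eta)$. For any such $j$, Lemma 2.5 gives
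$$\frac{N_j}m-\ell_t(P_j)=\sigma(\sqrt{a_j}-1)u_j+O(\epsilon^2)=O(\sigma\eta\epsilon+\epsilon^2)=O(\epsilon^2).$$
So the integral is $O(m\epsilon^2)$, and its expectation is $O(\ln k)$.

*Tightness.* Suppose that all categories have size $m$. By symmetry $p_j=1/k$ and the $x_j$ are all equal. Then (1) and the estimate for the vendor give
$$\sum_jr_j|x_j-p_j|=V-m=\frac\pi4\sqrt m\;\mathbf E\max_jZ_j+O(\ln k).$$
This is $\Omega(\sqrt{m\ln k})$ when $\ln k\le cm$ and $c$ is small enough. ∎

Adding a category never decreases $V$. So in a tie with $m\to\infty$ and $(\ln k)/m$ bounded away from zero, the total error remains at least a constant fraction of $m$. The range $\ln k=o(m)$ is therefore exactly the range in which the recount has total error $o(m)$ for all surveys.

## 3 Discussion

The all-or-nothing division found in [5] is the limiting case of a more gradual rule. As long as $\log k=o(m)$, the vendor takes asymptotically half of the surplus whatever the outcome, and a consumer is paid the chance that her side would win a recount. The scale of the noise has a heavy tail, because the Shapley value gives weight to early coalitions, in which upsets are common. For this reason the majority's shortfall decays only polynomially in its lead. With two alternatives and $\sqrt m\le\Delta_1\le m/2$, Proposition 2.2 shows that it is $\Theta(m^2/\Delta_1^4)$.

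Some questions remain. We have shown that the total error in Proposition 2.4 has the right order, but not that the bound for an individual consumer has the right dependence on $k$. With exponentially many alternatives we know the majority's shortfall only up to a constant factor. Finally, if consumers may approve several alternatives, the counts become dependent and our planar argument does not apply. It would be interesting to know whether a recount with correlated noise describes those surveys over an equally wide range.
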